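\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\opc}{\texttt{PC-like}}
\newcommand{\spc}{\texttt{Stable-PC4AMP}}
\newcommand{\cpc}{\texttt{Conservative-PC4AMP}}
\newcommand{\lcd}{\texttt{LCD-AMP}}

\title{AMP Chain Graphs: A Sharp Exponent for the Number of\\
Independence Tests under Adjacency-Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

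\begin{document}
\maketitle

\begin{abstract}
The PC-like algorithms for Andersson--Madigan--Perlman chain graphs (AMP CGs), including the conservative version of Javidian, Valtorta and Jamshidi, look for separators among all subsets of the nodes within distance two of a given node. At maximum degree $d$ there are up to $2^{d^2}$ such subsets. We show that this exponent is optimal for algorithms that assume only the Markov property and adjacency-faithfulness, and that see the distribution through an exact yes/no conditional independence oracle. For $d\ge 19$ and $n\ge 2d^2$ nodes, recovering the skeleton takes at least $n\,2^{d^2-O(d)}$ tests in the worst case, even for randomized algorithms and regular Gaussian distributions. The same bound holds for the conservative labelling of triplexes when the skeleton is given, so the existing labelling step is optimal up to a factor $2^{O(d)}$. We also give an algorithm that, given $d$, recovers the skeleton with $\binom n2+n\,2^{d^2+O(d\log d)}$ tests. It uses only $\binom n2+n\,2^{O(d\log d)}$ tests if orientation-faithfulness holds as well. For Bayesian networks this smaller number suffices under adjacency-faithfulness alone.
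\end{abstract}

\noindent\textbf{Keywords:} AMP chain graph, conditional independence, adjacency-faithfulness, conservative PC algorithm, separator, query complexity, structure learning.

\section{Introduction}

A probabilistic graphical model records conditional independences as missing edges of a graph. Markov networks use undirected graphs, and Bayesian networks use directed acyclic graphs (DAGs). Chain graphs (CGs) allow both kinds of edge and can be read in several ways. We study the reading of \citet{amp}, known as the AMP interpretation. In the Gaussian case it describes a system of regressions, one for each node on its parents, whose errors form a Markov network along the undirected edges.

Constraint-based algorithms learn a graph by searching, for each pair of nodes, for a set that makes the pair independent. In a DAG the parents of one of two non-adjacent nodes form such a set, so it suffices to search among adjacent nodes \citep{sgs}. In an AMP CG one may also have to condition on the parents of the neighbors. The \opc{} algorithm of \citet{pena12} therefore searches all subsets of the nodes within distance two. \citet{jvj} keep this search in their order-independent algorithm \spc, in the final skeleton step of their decomposition-based algorithm \lcd, and in \cpc, which repeats it for every unshielded triple. For maximum degree $d$, the search space grows from $2^d$ sets for DAGs to $2^{d^2}$ sets for AMP CGs.

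\citet{jvj} prove their algorithms correct under faithfulness and ask for algorithms with weaker assumptions. The conservative method was designed by \citet{ramsey} for one such assumption, \emph{adjacency-faithfulness}, which requires only that adjacent nodes are never conditionally independent. Their argument carries over to the skeleton and the unambiguous triples found by \cpc. In this paper we ask whether the same guarantee can be had with far fewer than $2^{d^2}$ tests.

Large separators do not by themselves force many tests. Under faithfulness one can decide, one node at a time, which of the nodes at distance two belong in the separator. Moreover, the known lower bounds for DAGs \citep{marvel,zsu,fzu} have exponents that are at most linear in $d$. We show that under adjacency-faithfulness the exponent $d^2$ is nevertheless necessary, with leading constant one. The proof constructs Gaussian distributions that are Markov and adjacency-faithful to $2^{d^2-O(d)}$ non-equivalent AMP CGs at once. Each of these graphs proposes a different separator for the same pair of nodes, and one test can rule out at most one proposal.

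The contributions, all for an exact yes/no independence oracle, are these.
\begin{enumerate}
\item Under adjacency-faithfulness, every algorithm for the skeleton of an AMP CG of degree at most $d\ge19$ on $n\ge 2d^2$ nodes needs $n\,2^{d^2-O(d)}$ tests in the worst case (Section~\ref{sec:lower}).
\item The same bound holds for conservative labelling with a known skeleton. The labelling step of \cpc{} uses at most $nd^22^{d^2}$ tests, so it is optimal up to a factor $2^{O(d)}$ (Sections~\ref{sec:cpc} and~\ref{sec:lower}).
\item A new algorithm, which takes $d$ as input, recovers the skeleton under adjacency-faithfulness with $\binom n2+n\,2^{d^2+O(d\log d)}$ tests. On inputs that are also orientation-faithful, the term $d^2$ disappears from its exponent (Section~\ref{sec:alg}).
\end{enumerate}

\section{Basic Definitions and Concepts}

A \emph{chain graph} $G$ on a set $V$ of $n$ nodes is a simple graph with directed and undirected edges and no partially directed cycle. We write $pa(a)$ for the parents of $a$, $ne(a)$ for the nodes joined to $a$ by an undirected edge, and $ad(a)$ for all nodes adjacent to $a$. Applied to a set, these symbols denote unions. The \emph{degree} of $G$ is the maximum of $|ad(a)|$, and the \emph{skeleton} is obtained by forgetting all directions.

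The \emph{chain components} are the connected components of the undirected part of $G$. We fix an order of them in which every arrow points from an earlier component to a later one. An \emph{unshielded triple} $(a,y,b)$ consists of non-adjacent nodes $a,b$ and a node $y$ adjacent to both. It is a \emph{triplex} if it has one of the forms
\begin{equation}\label{eq:triplex}
a\to y\gets b,\qquad a\to y-b,\qquad a-y\gets b.
\end{equation}

\begin{definition}[$p$-separation]
A \emph{route} is a sequence of nodes, not necessarily distinct, in which consecutive nodes are adjacent. An inner occurrence of a node $y$ is a \emph{triplex occurrence} if its two edges on the route have one of the forms in~\eqref{eq:triplex}. The route is \emph{$Z$-open} if all triplex occurrences are in $Z$ and all other inner occurrences are outside $Z$. For disjoint $A,B,Z\subseteq V$, the set $Z$ \emph{$p$-separates} $A$ and $B$ if no $Z$-open route joins them.
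\end{definition}

This is the form of the criterion used by \citet{pena13}. It is equivalent to the augmentation and path criteria of \citet{amp} and \citet{lpm}, which are the ones stated by \citet{jvj}. We reserve $A\ci B\mid Z$ for conditional independence in a distribution.

\begin{definition}
A distribution $P$ is \emph{Markov} to $G$ if every $p$-separation in $G$ is a conditional independence in $P$. It is \emph{adjacency-faithful} to $G$ if no adjacent nodes $a,b$ satisfy $a\ci b\mid Z$ for any $Z\subseteq V\setminus\{a,b\}$. If both hold, we say that $P$ \emph{fits} $G$.

Suppose that $P$ fits $G$. An unshielded triple $(a,y,b)$ is \emph{clear} if $y$ lies in all or in none of the sets $Z$ with $a\ci b\mid Z$. If every unshielded triple is clear, $P$ is \emph{orientation-faithful}.
\end{definition}

The following facts are standard; see \citet[Lemmas 1 and 2]{pena13} for close versions of (i) and (ii). We prove them in the form that we need.

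\begin{lemma}\label{lem:sep}
Let $a,b$ be non-adjacent nodes of a CG. Let $\tau$ be the component of $a$, and let $A$ be the union of $\tau$ and all earlier components.
\begin{itemize}
\item[(i)] If $b\in A\setminus\tau$, then $pa(a)$ $p$-separates $a$ and $b$.
\item[(ii)] If $b\in\tau$, then every $Z$ with $pa(a)\cup ne(a)\cup pa(ne(a))\subseteq Z\subseteq A\setminus\{a,b\}$ $p$-separates $a$ and $b$.
\item[(iii)] If $a$ and $b$ have distance more than three in the skeleton, then $V\setminus\{a,b\}$ $p$-separates them.
\item[(iv)] If $(a,y,b)$ is an unshielded triple and $Z$ $p$-separates $a$ and $b$, then the triple is a triplex if and only if $y\notin Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (iv) follows by considering the route $a,y,b$. For the other parts, suppose that there is an open route. By passing to a subroute, we may assume that $a$ and $b$ occur only at its ends.

In (i) and (ii) the route stays in $A$. Otherwise its first node in the latest component that it visits would be a triplex occurrence outside $A$. The route cannot begin with $a\gets y$, because $y$ would be a non-triplex occurrence in the conditioning set. So it begins with $a-y$. In (i), the last node before the route first leaves $\tau$ is a triplex occurrence outside $pa(a)$, a contradiction. In (ii) we have $y\in Z$, so the route continues as $a-y\gets y'$. Then $y'\in Z$ is a non-triplex inner occurrence, again a contradiction.

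In (iii) all inner occurrences are triplex occurrences. An edge between two of them is undirected, and none of them has two undirected edges. Hence the route has at most three edges.
\end{proof}

A Gaussian distribution is \emph{regular} if its covariance matrix is positive definite. We use the following description of Gaussian AMP models.

\begin{proposition}[{\citealp[Section 5]{amp}}]\label{prop:gauss}
Let $V$ be partitioned into levels $L_1,L_2,\dots$ so that undirected edges of $G$ lie within levels and arrows point to later levels. Write $L_{<i}$ for the union of the levels before $L_i$. A centered regular Gaussian distribution is Markov to $G$ if, for every $i$,
\begin{itemize}
\item[(M1)] $\E[y\mid L_{<i}]$ is a linear combination of $pa(y)$ for each $y\in L_i$, and
\item[(M2)] the inverse of $\Cov(L_i\mid L_{<i})$ is zero at every pair of distinct non-adjacent nodes.
\end{itemize}
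\end{proposition}

The result is usually stated with one chain component per level. The form above is equivalent, because (M2) makes the components within a level conditionally independent.

\section{\cpc{} under Adjacency-Faithfulness}\label{sec:cpc}

This section states the two problems that we study and checks that the existing algorithms solve them. A \emph{test} submits disjoint sets $A,B,Z$ to an oracle, which says whether $A\ci B\mid Z$ holds in $P$. An algorithm has no other access to $P$. Our lower bounds allow arbitrary $A$ and $B$, whereas our upper bounds use single nodes.

\begin{problem}[skeleton recovery]\label{pr:skel}
Given $V$, $d$ and an oracle for a distribution $P$ that fits an unknown CG of degree at most $d$, find the skeleton of that CG.
\end{problem}

\begin{problem}[conservative labelling]\label{pr:label}
Given also the skeleton, label some of the unshielded triples ``triplex'' or ``non-triplex'', so that every clear triple is labelled and every label is correct in every CG that $P$ fits.
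\end{problem}

Problem~\ref{pr:skel} is well posed. By Lemma~\ref{lem:sep}, two nodes are adjacent exactly when no set makes them independent, so all CGs that $P$ fits have the same skeleton.

For an unshielded triple $(a,y,b)$, the labelling step of \cpc{} tests $a\ci b\mid Z$ for all $Z$ that avoid $a,b$ and lie in $ad(a)\cup ad(ad(a))$ or in $ad(b)\cup ad(ad(b))$. Provided that it finds a separating set, it reports a triplex if $y$ is in none of the sets found, and a non-triplex if $y$ is in all of them. Every other triple is left ambiguous. The next proposition adapts the argument of \citet[Theorem 1]{ramsey}.

\begin{proposition}\label{prop:cpc}
The skeleton phases of \opc{} and \spc{} solve Problem~\ref{pr:skel}. The labelling step of \cpc{} solves Problem~\ref{pr:label} with at most $nd^22^{d^2}$ tests.
\end{proposition}
\begin{proof}
Let $P$ fit $G$. The skeleton phases delete an edge only after finding an independence, so they keep all edges of $G$. By Lemma~\ref{lem:sep}(i) and (ii), each non-adjacent pair has a $p$-separator within distance two of one of its nodes. This set stays in the search space, so all other edges are deleted.

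The labelling step finds this $p$-separator too. Hence it labels every clear triple, and by Lemma~\ref{lem:sep}(iv) its labels are correct in $G$. There are at most $n\binom d2$ triples, and each takes at most $2\cdot 2^{d^2}$ tests.
\end{proof}

\section{Lower Bounds on the Number of Tests}\label{sec:lower}

In this section we construct the hard instances and derive the lower bounds. We begin with an informal account of the construction, which is not used in the proofs.

Let $u,v$ be the pair whose adjacency is in question. Let $w$ be a multiple of $u+v$ plus noise, and let $x_1,x_2,\dots$ be noisy readings of that noise. Conditioning on $w$ and on a subset $x_S$ shifts the partial correlation of $u$ and $v$ by an amount that depends on $S$. With about $d$ nodes $w$, each having about $d$ readings, there are about $2^{d^2}$ different shifts. One parameter can be tuned so that any chosen shift produces independence.

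The difficulty is that the distribution must be Markov to a CG of degree $d$ for every choice. The nodes in $x_S$ will be parents of $w$, and the other readings must be screened off from $u$ and $v$ by their own parents. We add a node $z$ for this purpose. Joining $z$ to $u$ would use half of the available edges at $u$ and halve the exponent. We avoid those edges with a dual family of readings $x'$, which is conditioned on in the complementary pattern. It makes the regression coefficient of $z$ on $u+v$ vanish for every $S$. Two more nodes $m_1,m_2$ cancel the remaining unwanted interactions.

\subsection{The Graphs}

Fix $d\ge19$, and put $\ell=d-18$ and $r=\lfloor(d-9)/2\rfloor$. The nodes are $u,v,c$, eight pairs $(p,q)$ of \emph{hubs}, and $\ell$ \emph{blocks}. A block consists of two nodes $w,\bar w$ and two \emph{cells}. A cell consists of the nodes
\[
x=(x_1,\dots,x_r),\qquad x'=(x'_1,\dots,x'_r),\qquad w',\ z,\ m_1,\ m_2 .
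\]
The $2\ell$ cells are assigned to the hub pairs, at most $\lceil\ell/4\rceil$ to each. When we discuss a cell, $w,\bar w$ are the nodes of its block and $p,q$ are its hubs. The undirected graph $U$ has the following edges.
\begin{itemize}
\item Both $u$ and $v$ are joined to $c$, to all hubs and to the node $w$ of every block.
\item In each block, $w$ is joined to $\bar w$.
\item In each cell, $x$ is a clique whose nodes are joined to $w$ and $\bar w$, and $x'$ is a clique whose nodes are joined to $w'$. The node $w'$ is joined to $p$.
\item In each cell, $z,m_1,m_2$ are joined to each other and to all of $x,x',w,\bar w,w',p,q$.
\end{itemize}
Let $U^+$ be $U$ with the extra edge $uv$. In $U^+$, the nodes $u,v$ have degree $\ell+18=d$, each $w$ has degree $2r+9\le d$, each hub has degree at most $2+4\lceil\ell/4\rceil\le d$, and every other node has degree at most $2r+7$. The number of nodes is $19+\ell(4r+10)\le 2d^2$.

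A \emph{key} $\sigma$ assigns to every cell a set $S\subseteq\{1,\dots,r\}$. We write $T$ for the complement of $S$. The number of keys is
\[
M=2^{2r\ell}\ge 2^{(d-10)(d-18)} .
\]
A key places the nodes on seven levels:
\begin{center}
\begin{tabular}{lccccccc}
\toprule
level & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
nodes & $x_S,\ x'_T$ & $\bar w$ & $u,v,c,w$ & $p,w'$ & $q,z$ & $m_1,m_2$ & $x_T,\ x'_S$\\
\bottomrule
\end{tabular}
\end{center}
Direct every edge between two levels towards the later one, and leave edges within a level undirected. This turns $U$ into a CG $G_\sigma$ and $U^+$ into a CG $G^+_\sigma$. Let $G'_\sigma$ be obtained from $U$ in the same way after moving $c$ to level~7. Thus $G_\sigma$ contains the non-triplex $u-c-v$, and $G'_\sigma$ contains the triplex $u\to c\gets v$.

\subsection{The Distributions}

Let $\delta>0$ be small, and let $|t|\le\delta$ and $0<\gamma\le\delta$. Put $\Gamma=\Id+\delta J$, where $J$ is the $r\times r$ all-ones matrix. Each cell has its own vector $h\in[1,2]^r$, from which we define
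\[
h'=\Gamma^{-1}h,\qquad \Phi=h^\top h',\qquad \lambda=\delta+\delta^3\Phi .
\]
We use the following mutually independent centered Gaussian variables:
\begin{itemize}
\item the pair $(u,v)$, with inverse covariance matrix $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$;
\item a standard variable $e_c$, and standard variables $e_p,e_q$ for each hub pair;
\item for each cell, $W$ of variance $2$, standard variables $W'$ and $e_z$, a standard vector $e_m\in\mathbb R^2$, and vectors $\xi,\xi'\in\mathbb R^r$ with covariance matrices $\Gamma$ and $\Gamma^{-1}$.
\end{itemize}
Write $s=u+v$ and set
\begin{equation}\label{eq:hubs}
c=\gamma s+e_c,\qquad p=\delta s+e_p,\qquad q=\delta s+e_q .
\end{equation}
Let $\kappa=1$ in the first cell of each block and $\kappa=-1-\delta$ in the second. The nodes $w,\bar w,w'$ are defined by requiring, in every cell,
\begin{equation}\label{eq:W}
W=w+\kappa\bar w-\delta^{3/2}s,\qquad W'=w'+\delta p-\delta^2 s .
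\end{equation}
Explicitly, if $W_1,W_2$ belong to the two cells of a block, then
\begin{equation}\label{eq:w}
\bar w=\frac{W_1-W_2}{2+\delta},\qquad
w=\delta^{3/2}s+\frac{(1+\delta)W_1+W_2}{2+\delta},\qquad
w'=W'-\delta e_p .
\end{equation}
The readings are
\begin{equation}\label{eq:x}
x=\delta^{3/2}Wh+\xi,\qquad x'=\delta W'h'+\xi' .
\end{equation}
With the abbreviations
\[
X=h'^\top x,\qquad X'=h^\top x',\qquad Y=\delta(w+\bar w+w')+\lambda q,\qquad
\tilde m=\begin{pmatrix}m_1-\delta z\\ m_2-\delta m_1-\delta z\end{pmatrix},
\]
the last three nodes of a cell are defined by
\begin{align}
z&=\delta(X+X'+p)+Y-\delta^2s+e_z,\label{eq:z}\\
\tilde m&=\delta(Xf+X'f'+p\,g')+Yg+e_m.\label{eq:m}
\end{align}
Here $f=(1,2)^\top$, $f'=(3,-2)^\top$, $g=-(\frac12,\frac14)^\top$ and $g'=-(\frac14,\frac38)^\top$. These vectors have no zero entry and satisfy
\begin{equation}\label{eq:dots}
f^\top f'=f^\top g=f'^\top g=f^\top g'=-1,\qquad f'^\top g'=0 .
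\end{equation}
The independent variables can be recovered linearly from the nodes. So the nodes have a regular Gaussian distribution, which we call $P_{t,\gamma}$. It does not depend on any key.

For a cell and a set $S$, let $\phi(S)=h_S^\top(\Gamma_{SS})^{-1}h_S$, with $\phi(\emptyset)=0$. The \emph{shift} of a key is
\[
\theta_\sigma=\ell\delta^3+\delta^6\sum_{\text{cells}}\phi(S).
\]

\begin{proposition}\label{prop:markov}
For every key $\sigma$, the distribution $P_{t,\gamma}$ is Markov to $G^+_\sigma$. It is Markov to $G_\sigma$ if $t+\gamma^2+\theta_\sigma=0$, and to $G'_\sigma$ if $t+\theta_\sigma=0$.
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\begin{proposition}\label{prop:adj}
If $\delta$ is small enough in terms of $d$, then for all permitted $t$, $\gamma$ and vectors $h$, the ends of each edge of $U$ are dependent in $P_{t,\gamma}$ given every set of other nodes.
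\end{proposition}
\begin{proof} See Appendix A. \end{proof}

We now fix $\delta$ so small that Proposition~\ref{prop:adj} applies and $\theta_\sigma<\delta^2/2$ for all keys and all vectors $h$. As a polynomial in the entries of these vectors, $\theta_\sigma$ contains the monomial $h_j^2$ of a cell exactly when $j\in S$. Different keys therefore give different polynomials, and we fix the vectors $h$ so that \emph{the $M$ shifts are distinct}.

\subsection{Main Theorem: The Exponent $d^2$ Is Necessary}

The next lemma shows that a single test reveals very little about $\gamma$.

\begin{lemma}\label{lem:one}
\begin{itemize}
\item[(a)] For fixed $t$, a statement $A\ci B\mid Z$ holds in $P_{t,\gamma}$ either for all $\gamma\in(0,\delta]$ or for at most one such $\gamma$.
\item[(b)] For each set $Z$ that avoids $u,v$ there is a number $\beta_Z$, independent of $t$ and $\gamma$, such that $u\ci v\mid Z$ holds in $P_{t,\gamma}$ if and only if $t+\gamma^2\,\mathbf 1_{c\in Z}+\beta_Z=0$.
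\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\Sigma$ be the covariance matrix. The statement holds if and only if $\det\Sigma_{\{a\}\cup Z,\{b\}\cup Z}=0$ for all $a\in A$ and $b\in B$. Only the row and the column of $c$ depend on $\gamma$. Their off-diagonal entries are multiples of $\gamma$, and $\Sigma_{cc}=1+\gamma^2\operatorname{Var}(s)$. So each determinant has the form $\alpha+\alpha'\gamma^2$ or $\alpha\gamma$. Unless it vanishes identically, it has at most one positive root.

(b) The density of $(u,v,Z)$ is the product of the density of $(u,v)$, the conditional density of $c$ given $(u,v)$ if $c\in Z$, and the conditional density of $Z\setminus\{c\}$ given $(u,v)$. The last factor does not depend on $t$ or $\gamma$. The three factors contribute $t$, $\gamma^2\mathbf 1_{c\in Z}$ and some $\beta_Z$ to the $(u,v)$ entry of the inverse covariance matrix of $(u,v,Z)$. This entry vanishes exactly when $u\ci v\mid Z$.
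\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge19$ and $n\ge2d^2$. Consider an adaptive, possibly randomized algorithm that solves Problem~\ref{pr:skel} with probability at least $2/3$ for every regular Gaussian distribution that fits an $n$-node CG of degree at most $d$. For some such distribution, its expected number of tests is at least
\[
\frac13\left\lfloor\frac{n}{2d^2}\right\rfloor\left(2^{(d-10)(d-18)}-1\right).
\]
The same holds for Problem~\ref{pr:label}.
\end{theorem}
\begin{proof}
For each problem we choose a value of $t$ and a set $\mathcal K$ of at least $M-1$ keys, such that the numbers
\[
\gamma_\sigma=\sqrt{-t-\theta_\sigma}\qquad(\sigma\in\mathcal K)
\]
lie in $(0,\delta]$. They are distinct because the shifts are. By Propositions~\ref{prop:markov} and~\ref{prop:adj}, $P_{t,\gamma_\sigma}$ fits $G_\sigma$. Given $t$, we also choose $\gamma_*\in(0,\delta]$ so that the only statements that hold in $P_{t,\gamma_*}$ are those that hold for all $\gamma$. By Lemma~\ref{lem:one}(a), this excludes only finitely many values.

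For Problem~\ref{pr:skel}, take $t\in(-\delta^2,-\delta^2/2)$ different from all the numbers $-\beta_Z$, and let $\mathcal K$ contain all keys. By Lemma~\ref{lem:one}(b), no statement $u\ci v\mid Z$ holds for all $\gamma$, so none holds in $P_{t,\gamma_*}$. Hence $P_{t,\gamma_*}$ fits every $G^+_\sigma$. A correct output contains the edge $uv$ for $\gamma_*$, and does not contain it for any $\gamma_\sigma$.

For Problem~\ref{pr:label}, let $\sigma_0$ be the key with the largest shift. Take $t=-\theta_{\sigma_0}$, and let $\mathcal K$ contain all other keys. For every $\gamma$, the distribution $P_{t,\gamma}$ fits $G'_{\sigma_0}$, so the skeleton given to the algorithm is always $U$. By Lemma~\ref{lem:one}(b), no set containing $c$ makes $u$ and $v$ independent in $P_{t,\gamma_*}$. So for $\gamma_*$ the triple $(u,c,v)$ is clear and must be labelled ``triplex''. For $\gamma_\sigma$ it must not get this label, because it is not a triplex in $G_\sigma$.

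Now take $k=\lfloor n/(2d^2)\rfloor$ independent copies of the construction, and add independent isolated nodes to reach $n$ nodes. In the \emph{reference} distribution every copy uses $\gamma_*$. In the \emph{alternative} $(i,\sigma)$, copy $i$ uses $\gamma_\sigma$ instead. Each of these distributions fits a disjoint union of CGs of degree at most $d$. No output is correct both for the reference and for an alternative.

We claim that each test distinguishes at most one alternative from the reference. A statement holds if and only if its restriction to every copy holds. Suppose that the answer under $(i,\sigma)$ differs from the reference answer. By the choice of $\gamma_*$, the statement fails under the reference and holds under $(i,\sigma)$. So $i$ is the only copy in which it fails under the reference. By Lemma~\ref{lem:one}(a), $\gamma_\sigma$ is the only value for which it holds in that copy. This proves the claim.

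Fix the random choices of the algorithm, and suppose that it makes $\nu$ tests on the reference. By the claim, it has the same run and the same output on all but at most $\nu$ alternatives. On the other hand, for each alternative the two outputs differ with probability at least $1/3$, since both are correct with at least that probability. Summing over the alternatives gives $\E[\nu]\ge k|\mathcal K|/3\ge k(M-1)/3$.
\end{proof}

Informally, Theorem~\ref{thm:lower} says that a learner must try the keys one by one. Together with Proposition~\ref{prop:cpc}, it shows that the worst-case number of tests in the labelling step of \cpc{} can be reduced by a factor of at most $2^{O(d)}$.

\begin{remark}[Decomposition does not help]
Let $C$ consist of $u,v,c$ and the hubs. In all our graphs, no arrow points from a block into $C$. Since an edge between two triplex occurrences is undirected, a route between different blocks has a non-triplex occurrence in $C$. Thus $C$ $p$-separates each block from the others. The star with center $C$ and leaves $C\cup B$, one for each block $B$, is therefore a $p$-separation tree in the sense of \citet{jvj}. Its nodes have size at most $\omega=2d+11$. The tree is the same for all keys, so a single copy still needs $(M-1)/3$ tests when the tree is given. Hence a bound of the form $\mathrm{poly}(n)\,2^{O(\omega)}$, like the one stated for \lcd{} under faithfulness, holds for no algorithm under adjacency-faithfulness.
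\end{remark}

\section{A Skeleton Recovery Algorithm with the Optimal Exponent}\label{sec:alg}

In this section we match the exponent of Theorem~\ref{thm:lower} for Problem~\ref{pr:skel}. This takes some care, because the search space of the \opc{} algorithm is defined by the current graph, which has false edges. Even if the search starts from an undirected independence graph, as in \lcd, the current degrees can be of order $d^3$. We show that while false edges remain, one of them can be deleted by a search over at most $d^2$ undecided nodes.

\subsection{Description and Correctness}

The algorithm maintains an undirected graph $H$. For nearby pairs $a,b$ it also stores a family $\mathcal S_{ab}$ of small sets that make them independent. A node is \emph{light} if its degree in the current $H$ is at most $d$, and \emph{heavy} otherwise.

A \emph{guess} is a tuple $(a,b,\Pi,N)$, where $ab$ is an edge of $H$ and $\Pi,N$ are disjoint subsets of $ad_H(a)\setminus\{b\}$ with $|\Pi|+|N|\le d$. The sets $\Pi$ and $N$ stand for $pa(a)$ and $ne(a)$. For a guess, define
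\begin{align*}
R&=ad_H(N)\setminus(\{a\}\cup ad_H(a)),\\
I&=\{x\in R:\ x\text{ is heavy, or some }w\in N\cap ad_H(x)\text{ lies in no set of }\mathcal S_{ax}\},\\
F&=\{x\in R\setminus I:\ \text{some }w\in N\cap ad_H(x)\text{ is missing from some set of }\mathcal S_{ax}\}.
\end{align*}
The nodes of $I$ are always conditioned on, and those of $F$ are undecided.

\begin{algo}[skeleton recovery, Problem~\ref{pr:skel}]\label{alg}
All answers are stored, so no test is repeated.
\begin{enumerate}
\item Let $H_0$ join $a$ and $b$ unless $a\ci b\mid V\setminus\{a,b\}$.
\item For each pair $a,b$ at distance at most two in $H_0$, compute the family $\mathcal S_{ab}$ of all sets $Z\subseteq(ad_{H_0}(a)\cup ad_{H_0}(b))\setminus\{a,b\}$ with $|Z|\le d$ and $a\ci b\mid Z$. Obtain $H$ from $H_0$ by deleting the edges $ab$ with $\mathcal S_{ab}\ne\emptyset$.
\item If some guess satisfies $a\ci b\mid\Pi\cup N\cup I$, delete $ab$ from $H$ and repeat Step 3.
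\item If some guess with $|F|\le d^2$ and some $F'\subseteq F$ satisfy $a\ci b\mid\Pi\cup N\cup I\cup F'$, delete $ab$ from $H$ and go to Step 3. Otherwise return $H$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:correct}
If $P$ fits a CG $G$ of degree at most $d$, then Algorithm~\ref{alg} returns the skeleton of $G$. If $P$ is also orientation-faithful, Step 4 makes no new test. If $G$ is a DAG, then $H$ is already the skeleton after Step 2.
\end{theorem}
\begin{proof}
By adjacency-faithfulness, $H$ always contains the skeleton. Call its other edges \emph{false}. By Lemma~\ref{lem:sep}(i), Step 2 deletes all false edges between different chain components. This proves the statement about DAGs.

Suppose that $H$ has a false edge at some time after Step 2. Let $\tau$ be the last component that contains one, and let $A$ be the union of $\tau$ and the earlier components. Nodes outside $A$ have no false edges, so they are light. For a false edge $ab$ in $\tau$, consider the guess with $\Pi=pa(a)$ and $N=ne(a)$.

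\emph{Claim 1: $I\subseteq A$.} Let $x\in R\setminus A$. Then $x$ is light, and every $w\in N\cap ad_H(x)$ is a parent of $x$. Since $pa(x)\in\mathcal S_{ax}$ by Lemma~\ref{lem:sep}(i), we have $x\notin I$.

\emph{Claim 2: $pa(N)\subseteq\Pi\cup I\cup F$.} Let $x\to w$ with $w\in N$, so $x$ is in a component before $\tau$. If $x\in ad_H(a)$, then this edge is not false, and $x\in\Pi$. Otherwise $x\in R$. By Lemma~\ref{lem:sep}(i), $\mathcal S_{ax}$ contains the set $pa(a)$, which omits $w$. So $x\in I\cup F$.

\emph{Claim 3: the false edge can be chosen so that $|F|\le d^2$.} For $w\in\tau$, let $\psi(w)$ be the number of false edges that join $w$ to a light node. All nodes of $F$ are light, so
\[
|F|\le\sum_{w\in ne(a)}\bigl(d+\psi(w)\bigr).
\]
Let $L$ be the set of light nodes of $\tau$ that have a false edge. If $L$ is empty, then $\psi=0$ and any false edge in $\tau$ will do. Otherwise, each $a\in L$ has at most $d-|ne(a)|$ false edges, and hence $\sum_{w\in\tau}\psi(w)\le\sum_{a\in L}(d-|ne(a)|)$. Each $w$ belongs to at most $d$ of the sets $ne(a)$. Therefore
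\[
\sum_{a\in L}\ \sum_{w\in ne(a)}\bigl(d+\psi(w)\bigr)
\le d\sum_{a\in L}|ne(a)|+d\sum_{w\in\tau}\psi(w)\le d^2|L| .
\]
So the inner sum is at most $d^2$ for some $a\in L$, and we take any false edge at this $a$.

By Claims 1 and 2, the set $\Pi\cup N\cup I\cup(F\cap A)$ satisfies the condition of Lemma~\ref{lem:sep}(ii). By Claim 3, it is among the candidates of Step 4. Thus the algorithm does not stop while a false edge remains.

Finally, let $P$ be orientation-faithful. In the second case of Claim 2, the triple $(x,w,a)$ is unshielded and clear, so $w$ lies in no set of $\mathcal S_{ax}$ and $x\in I$. Hence Lemma~\ref{lem:sep}(ii) already applies to $\Pi\cup N\cup I$, and Step 4 is reached only when $H$ is the skeleton. At that point a node $x\in F$, for any guess, would give an unshielded triple $(x,w,a)$ with $w$ in one set of $\mathcal S_{ax}$ and missing from another. So $F$ is always empty, and all tests of Step 4 were made in Step 3.
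\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, and let $P$ fit an $n$-node CG of degree at most $d$. Then Algorithm~\ref{alg} makes at most $\binom n2+n\,2^{d^2+O(d\log d)}$ tests. Steps 1--3 make at most $\binom n2+n\,2^{O(d\log d)}$ tests, so this bounds the total if $P$ is orientation-faithful.
\end{theorem}
\begin{proof}
Step 1 makes $\binom n2$ tests. By Lemma~\ref{lem:sep}(iii), $H_0$ has degree at most $d+d(d-1)+d(d-1)^2\le d^3$. So Step 2 treats $nd^{O(1)}$ pairs, with at most $(2d^3+1)^d$ sets for each. Likewise, at most $nd^3(2d^3+1)^d$ different guesses ever occur.

For a fixed guess, the pair $(I,F)$ depends on $H$ only through the edges at nodes within distance two of $a$ in $H_0$. There are $d^{O(1)}$ such edges, and edges are never added. So $(I,F)$ takes $d^{O(1)}$ values during the whole run. Each value causes at most one test in Step 3 and at most $2^{d^2}$ tests in Step 4.
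\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:correct} and~\ref{thm:upper} together determine the exponent.

\begin{corollary}
Let $d\to\infty$ and $2d^2\le n\le 2^{o(d^2)}$. The optimal worst-case number of tests for Problem~\ref{pr:skel} is $2^{(1+o(1))d^2}$. This holds for deterministic and for bounded-error randomized algorithms, and for arbitrary as well as regular Gaussian distributions.
\end{corollary}

\section{Related Work}

\subsection{Constraint-Based Algorithms for AMP Chain Graphs}

The search within distance two is due to \citet{pena12,pena13}. \citet{jvj} combine it with the order-independence method of \citet{cm}, the conservative method of \citet{ramsey} and the decomposition method of \citet{xie}. These papers on AMP CGs assume faithfulness for their learning algorithms and give no lower bound on the number of tests. Steps 1 and 2 of Algorithm~\ref{alg} follow the familiar plan of first finding Markov blankets and then searching inside them \citep{mt,xie}. The new parts are Steps 3 and 4 and the averaging argument that limits the search to $d^2$ nodes.

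\subsection{Conservative Algorithms}

\citet{ramsey} introduce adjacency-faithfulness and orientation-faithfulness, and note that a distribution can fit non-equivalent DAGs. Their conservative step needs at most $2^{d+1}$ tests per triple, and they report that it adds little to the running time of the PC algorithm. \citet{jahn} give a conservative algorithm for DAGs that tolerates more violations of faithfulness as a parameter $m$ grows. It uses up to $\binom n2 2^{d^m+1}$ tests, where $d$ is the degree of an estimated undirected graph. For AMP CGs, Theorem~\ref{thm:lower} shows that a quadratic exponent is already unavoidable under the original assumption of \citet{ramsey}.

\subsection{Lower Bounds for Independence Oracles}

For DAGs under faithfulness, \citet{marvel} prove a lower bound that is exponential in the maximum in-degree. \citet{zsu} prove one that is exponential in the size $k$ of the largest undirected clique of the essential graph. \citet{fzu} show that $2^k-k-1$ tests are needed for every DAG and that $n^{O(k)}$ tests suffice. Since $k\le d+1$, the exponents of these lower bounds are at most linear in $d$. To our knowledge, no lower bound with a larger exponent has been published for AMP CGs.

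We share with this work the idea of hiding one independence among many candidate conditioning sets. In \citet{zsu} and \citet{fzu}, the candidates come from equivalent orientations of a clique. Ours come from non-equivalent graphs, which is why a distribution that fits all of them has to be constructed. The pairing of $\Gamma$ with $\Gamma^{-1}$ is the classical duality of Gaussian conditional independence, under which conditioning sets are replaced by their complements; see \citet{lm}.

\section{Conclusion}

Under adjacency-faithfulness, the exponent $d^2$ in the algorithms of \citet{pena12} and \citet{jvj} cannot be lowered by a constant factor, either for skeleton recovery or for conservative labelling. For skeleton recovery it falls to $O(d\log d)$ if the graph is a DAG or the distribution is orientation-faithful. Algorithm~\ref{alg} obtains the latter saving without being told in advance that orientation-faithfulness holds.

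Our lower bounds are worst-case statements about an exact yes/no oracle. The hard distributions rely on exact cancellations, and their shifts $\theta_\sigma$ lie very close together. The bounds therefore say nothing about algorithms that use the numerical values of partial correlations, or about tests with a fixed tolerance. It would be useful to know what happens in those models. It also remains open whether the term $O(d\log d)$ in the first bound of Theorem~\ref{thm:upper} can be reduced to $O(d)$.

\section*{Appendix A. Proofs of Propositions \ref{prop:markov} and \ref{prop:adj}}

We first prove the two cancellations on which the construction rests. For a cell, put
\[
\phi'(T)=h_T'^\top\bigl((\Gamma^{-1})_{TT}\bigr)^{-1}h'_T,\qquad \phi'(\emptyset)=0 .
\]

\begin{lemma}\label{lem:dual}
If $T$ is the complement of $S$, then $\phi(S)+\phi'(T)=\Phi$.
\end{lemma}
\begin{proof}
Let $\eta=\Gamma^{-1}\xi$. Then $\Cov(\eta)=\Gamma^{-1}$ and $\Cov(\xi,\eta)=\Id$. So the spans of $\xi_S$ and $\eta_T$ are orthogonal complements in the span of $\xi$. The variable $h'^\top\xi=h^\top\eta$ has variance $\Phi$, covariance $h_S$ with $\xi_S$, and covariance $h'_T$ with $\eta_T$. Its projections on the two spans therefore have variances $\phi(S)$ and $\phi'(T)$, and these add up to $\Phi$.
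\end{proof}

The density of $P_{t,\gamma}$ is proportional to $\exp(-Q/2)$, where
\begin{multline*}
Q=u^2+v^2+2tuv+e_c^2+\sum_{\text{hub pairs}}(e_p^2+e_q^2)\\
+\sum_{\text{cells}}\Bigl(\tfrac12W^2+W'^2+\xi^\top\Gamma^{-1}\xi+\xi'^\top\Gamma\xi'+e_z^2+\|e_m\|^2\Bigr)
\end{multline*}
is regarded as a quadratic form in the nodes through \eqref{eq:hubs}--\eqref{eq:m}.

\begin{lemma}\label{lem:Q}
If $Q$ contains a monomial $ab$ with $a\ne b$, and $a$ is one of the nodes $x_j,x'_j,m_1,m_2$ of a cell, then $a$ and $b$ are adjacent in $U$.
\end{lemma}
\begin{proof}
The nodes $m_1,m_2$ occur only in the term $\|e_m\|^2$ of their cell, and every other node in that term is adjacent to them. The nodes of $x$ and $x'$ occur in four terms. Write $\equiv$ for equality up to monomials that contain no node of $x$ or $x'$. By \eqref{eq:W} and \eqref{eq:x}--\eqref{eq:dots},
\begin{align*}
\xi^\top\Gamma^{-1}\xi&\equiv x^\top\Gamma^{-1}x-2\delta^{3/2}X(w+\kappa\bar w)+2\delta^3Xs,\\
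\xi'^\top\Gamma\xi'&\equiv x'^\top\Gamma x'-2\delta X'w'-2\delta^2X'p+2\delta^3X's,\\
e_z^2&\equiv\delta^2(X+X')^2-2\delta(X+X')(z-\delta p-Y+\delta^2s),\\
\|e_m\|^2&\equiv\delta^2(5X^2-2XX'+13X'^2)-2\delta(Xf+X'f')^\top\tilde m-2\delta^2Xp-2\delta(X+X')Y .
\end{align*}
In the sum, the terms with $s$, with $p$, with $Y$ and with $XX'$ cancel. What remains is
\begin{multline*}
x^\top\Gamma^{-1}x+6\delta^2X^2-2\delta X\bigl(\delta^{1/2}(w+\kappa\bar w)+z+f^\top\tilde m\bigr)\\
+x'^\top\Gamma x'+14\delta^2X'^2-2\delta X'\bigl(w'+z+f'^\top\tilde m\bigr).
\end{multline*}
Since $\tilde m$ involves only $z,m_1,m_2$, every product of distinct nodes here is an edge of $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
We check (M1) and (M2) of Proposition~\ref{prop:gauss} level by level, first for $G_\sigma^+$ and $G_\sigma$. The \emph{residual} of a node is the node minus its conditional mean given the earlier levels.

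\emph{Level 1.} The cliques $x_S$ and $x'_T$ are functions of $(W,\xi)$ and $(W',\xi')$ respectively. So all these cliques, over all cells, are mutually independent.

\emph{Level 2.} By \eqref{eq:w}, $\bar w$ is a function of the variables $W_1,W_2$ of its block. Its conditional mean involves only the two sets $x_S$ of that block, which are its parents. Residuals of different blocks are independent.

\emph{Level 3.} The vector $(u,v,c)$ is independent of levels 1 and 2, so its conditional mean is zero. By \eqref{eq:w}, the conditional mean of $w$ involves only $\bar w$ and the two sets $x_S$ of its block. This gives (M1). Up to a form in the nodes $x'_T$ alone, the marginal density of levels 1--3 has the quadratic form
\begin{equation}\label{eq:Q3}
u^2+v^2+2tuv+(c-\gamma s)^2+\sum_{\text{cells}}\Bigl(\tfrac12W^2+\xi_S^\top(\Gamma_{SS})^{-1}\xi_S\Bigr).
\end{equation}
The matrix in (M2) is the level-3 submatrix of the matrix of this form. No monomial contains two different nodes $w$, or $c$ and a node $w$. The coefficient of $s$ is $-\delta^{3/2}$ in $W$, and it is $\delta^3h_S$ in $\xi_S=x_S-\delta^{3/2}Wh_S$. So the coefficient of $uv$ in \eqref{eq:Q3} is
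\[
2\Bigl(t+\gamma^2+\sum_{\text{cells}}\bigl(\tfrac12\delta^3+\delta^6\phi(S)\bigr)\Bigr)=2(t+\gamma^2+\theta_\sigma).
\]
Hence (M2) holds for $G^+_\sigma$, and it holds for $G_\sigma$ when this number is zero.

\emph{Level 4.} The conditional mean of $p$ is $\delta s$. The conditional mean of $w'=W'-\delta e_p$ is $\E[W'\mid x'_T]$. This gives (M1). The residuals are $e_p$ and $-\delta e_p+\rho$, where $\rho=W'-\E[W'\mid x'_T]$. All the variables $e_p$ and $\rho$ are independent. So the inverse covariance matrix of the residuals links each $w'$ only to its own hub $p$, which is (M2).

\emph{Level 5.} Levels 1--4 carry the same information as $u,v,e_c$ together with all the variables $W,W',e_p,\xi_S,\xi'_T$. Write $\E_4$ for conditional expectation given these levels. We have $X=\delta^{3/2}\Phi W+h'^\top\xi$ and $\Cov(\xi,h'^\top\xi)=h$. Likewise $X'=\delta\Phi W'+h^\top\xi'$ and $\Cov(\xi',h^\top\xi')=h'$. Projecting on $\xi_S$ and $\xi'_T$ and substituting \eqref{eq:x}, we get
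\begin{align*}
\E_4X&=h_S^\top(\Gamma_{SS})^{-1}x_S+\delta^{3/2}\bigl(\Phi-\phi(S)\bigr)W,\\
\E_4X'&=h_T'^\top\bigl((\Gamma^{-1})_{TT}\bigr)^{-1}x'_T+\delta\bigl(\Phi-\phi'(T)\bigr)W'.
\end{align*}
Now express $W$ and $W'$ in the nodes by \eqref{eq:W}. By Lemma~\ref{lem:dual}, the coefficient of $s$ in $\E_4(X+X')$ is
\[
-\delta^3\bigl(2\Phi-\phi(S)-\phi'(T)\bigr)=-\delta^3\Phi,
\]
whatever the key. Since $\E_4q=\delta s$, equation \eqref{eq:z} shows that the coefficient of $s$ in $\E_4z$ is
\[
-\delta^4\Phi+\lambda\delta-\delta^2=0 .
\]
So $\E_4z$ involves only $x_S,x'_T,w,\bar w,w',p$, which are the parents of $z$. This gives (M1). The residuals of $q$ and $z$ are $e_q$ and $\lambda e_q+\rho'$, where $\rho'$ is a function of the variables $\xi,\xi',e_z$ of the cell. Condition (M2) follows as on level~4.

\emph{Level 6.} Consider the set $\{m_1,m_2\}\cup x_T\cup x'_S$ of a cell. By Lemma~\ref{lem:Q}, the monomials of $Q$ link it only to itself and to the nodes $x_S,x'_T,w,\bar w,w',p,q,z$ of that cell. The latter are exactly the parents of $m_1$ and of $m_2$. So, given levels 1--5, these sets are independent across cells, and the law of each depends only on those parents. The same is then true of the pairs $(m_1,m_2)$. As $m_1$ and $m_2$ are adjacent, (M1) and (M2) hold.

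\emph{Level 7.} By Lemma~\ref{lem:Q}, given levels 1--6, all the cliques $x_T$ and $x'_S$ are independent. The law of $x_T$ depends only on $x_S,w,\bar w,z,m_1,m_2$, and the law of $x'_S$ only on $x'_T,w',z,m_1,m_2$. In each case these nodes are parents of every node of the clique.

It remains to treat $G'_\sigma$. The node $c$ occurs in the definition of no other node. So the arguments above remain valid when $c$ is left out, except that $(c-\gamma s)^2$ disappears from \eqref{eq:Q3}. The coefficient of $uv$ becomes $2(t+\theta_\sigma)$. On level~7, the node $c$ has conditional mean $\gamma(u+v)$, and its residual $e_c$ is independent of all other residuals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adj}]
All implied constants depend only on $d$. We have $\Gamma^{-1}=\Id-\delta J+O(\delta^2)$, $h'=h+O(\delta)$ and $\lambda=\delta+O(\delta^3)$. By \eqref{eq:hubs}--\eqref{eq:m}, the covariance matrix of the nodes is $\Sigma=\Id+O(\delta)$. So for distinct nodes $a,b$ and any set $Z$ of other nodes,
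\begin{equation}\label{eq:partial}
\Cov(a,b\mid Z)=\Sigma_{ab}-\Sigma_{aZ}(\Sigma_{ZZ})^{-1}\Sigma_{Zb}=\Sigma_{ab}+O(\delta^2).
\end{equation}
For the edges that avoid $c,z,m_1,m_2$, equations \eqref{eq:hubs}, \eqref{eq:w} and \eqref{eq:x} give the following values of $\Sigma_{ab}$, up to $O(\delta^2)$. The values for $v$ equal those for $u$.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$up,\ uq$ & $uw$ & $w\bar w$ & $x_jw,\ x_j\bar w$ & $x_ix_j$ & $x'_ix'_j$ & $x'_jw'$ & $w'p$\\
\midrule
$\delta$ & $\delta^{3/2}$ & $\delta/2$ & $\pm\delta^{3/2}h_j$ & $\delta$ & $-\delta$ & $\delta h_j$ & $-\delta$\\
\bottomrule
\end{tabular}
\end{center}
Equations \eqref{eq:z} and \eqref{eq:m} define $z,m_1,m_2$ in turn, each as a fresh noise variable plus previously defined nodes with coefficients $O(\delta)$. The covariance with a previously defined node therefore equals its coefficient, up to $O(\delta^2)$. For each such node that is adjacent in $U$, the coefficient has absolute value at least $\delta/4-O(\delta^2)$.

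Thus, for small $\delta$, every edge $ab$ of $U$ that avoids $c$ has $|\Sigma_{ab}|\ge\delta^{3/2}/2$, and \eqref{eq:partial} is non-zero for every $Z$. Finally, $e_c$ is independent of all nodes other than $c$. Hence
\[
\Cov(c,u\mid Z)=\gamma\Cov(s,u\mid Z)=\gamma\bigl(1+O(\delta)\bigr)\ne0,
\]
and likewise for the edge $cv$.
\end{proof}

\end{document}
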